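\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large A frequency criterion for the classical Riccati identity, and the infinite horizon LQ-problem for unstable composite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the infinite horizon Linear-Quadratic problem under the finite cost condition. The free dynamics may be unstable, the control operator need not be admissible, and the observation may be unbounded. We assume that the state and the output are locally $L^2$-well-posed and that there is no feedthrough. For detectable systems we prove that the classical Riccati identity, understood as a uniform limit along the Yosida approximations of the control operator, holds if and only if the open loop transfer function vanishes at high frequency in quadratic mean. A Dini rate of decay (required of the state as well, if the system is unstable) yields a gain operator and the usual algebraic Riccati equation.

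We then improve the theorem of Acquistapace, Bucci and Lasiecka on composite hyperbolic/parabolic systems. Their three hypotheses involving fractional powers are removed, exponential stability is replaced by the finite cost condition, and every bounded observation is allowed. For the Riccati equation, the non-singular part of the kernel needs to be $p$-summable for just one $p>2$. If its singular part has order $\gamma<1-1/p$, the gain is bounded on the fractional domains of all orders above $1/p$. Examples show that these thresholds cannot be moved.
\end{abstract}

\section*{Introduction}

{\bf Background and motivation. }
For a control system $y'=Ay+Bu$ with running cost $\|Ry\|^2+\|u\|^2$, one expects the optimal control to be $u=-B^*Py$, where the optimal cost operator $P$ solves the Algebraic Riccati Equation (ARE)
\[
A^*P+PA-PBB^*P+R^*R=0 .
\]
Boundary and point controls make $B$ unbounded. The expectation is still correct for parabolic equations, and for systems in which $e^{At}B$ obeys a singular estimate; see \cite{LT} and the account in \cite{ABL}. It is wrong for some transport equations, as Weiss and Zwart showed \cite{WZ}.

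Coupled hyperbolic/parabolic systems lie between these two cases. Acquistapace, Bucci and Lasiecka \cite{ABL} developed their infinite horizon theory. They assume that $e^{At}$ is exponentially stable, that $R$ is bounded, and that $B^*e^{A^*t}=F(t)+G(t)$, where
\begin{itemize}
\item[(i)] $\|F(t)\|\le Nt^{-\gamma}e^{-\eta t}$, with $0<\gamma<1$ and $\eta>0$;
\item[(ii)] $G(\cdot)$ is bounded from the state space $Y$ to $L^p(0,T;U)$ for every $p<\infty$;
\item[(iii)] for some $\epsilon>0$: (a) $G(\cdot)(-A^*)^{-\epsilon}$ is bounded from $Y$ to $C([0,T];U)$; (b) $R^*R$ is bounded from $\cD((-A)^\epsilon)$ to $\cD((-A^*)^\epsilon)$; (c) $B^*e^{A^*\cdot}(-A^*)^\epsilon$ is bounded from $Y$ to $L^q(0,T;U)$ for some $q\in(1,2)$.
\end{itemize}
Their main result, \cite[Theorem~1.5]{ABL}, asserts among other things that $B^*P$ is bounded on $\cD((-A)^\epsilon)$ and that the ARE holds on $\cD(A)$. In the same framework Acquistapace and Bucci later proved uniqueness \cite{AB1} and described the domain of the closed loop generator \cite{AB2}. They point out in \cite{AB1} that an extension to unstable semigroups is missing.

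The theory of well-posed linear systems approaches the question from another side. Staffans \cite{S} and M.~and G.~Weiss \cite{WW} found that, when a certain spectral factor is regular, the ARE holds with a corrected weight in the quadratic term. The correction is expressed through that factor or through $P$, so it is not known in advance. Mikkola \cite{M} treated unstable systems with admissible $B$. He gave sufficient conditions for an algebraic equation, for instance that $B$ is not maximally unbounded, or that $e^{At}B$ and $Re^{At}B$ are locally integrable. Opmeer and Staffans \cite{OS} obtained in great generality an equation of Lur'e type, in which $B^*P$ does not occur; see also \cite{O} and the recent work of Reis \cite{Re}. We know of no necessary and sufficient condition, in terms of the open loop data, for the classical form to be the right one.

\medskip
{\bf The present contribution. }
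Theorem~\ref{t:criterion} gives such a condition for detectable systems which satisfy Assumption~\ref{a:basic} and the finite cost condition. It says that the transfer function $R(s-A)^{-1}B$ must tend to zero in quadratic mean along a vertical line. The property characterized is the completion of squares identity \eqref{e:RI}, which contains the ARE. With finitely many inputs, none of them idle, the same condition characterizes the ARE on $\cD(A)$ alone, in the limit form \eqref{e:AREl}. Throughout, $B^*$ is extended by Yosida approximation; other extensions, such as those of \cite{BLT}, are not considered.

It follows that either half of the hypotheses (i)--(iii) is enough for the ARE, with the finite cost condition in place of stability. Hypothesis (iii)(c) suffices by itself, and allows some unbounded observations (Corollary~\ref{c:iiic}). Hypotheses (i) and (ii) suffice for all bounded observations, and they also give the regularity statements of \cite{ABL} (Theorem~\ref{t:composite} and Remark~\ref{r:compare}). We keep track of what a single exponent $p$ in (ii) provides.

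The starting point, Lemma~\ref{l:lure}, is the Lur'e equation of \cite{OS}. Letting a resolvent parameter tend to infinity is also a known device \cite{S,WW,M,O}. The main new steps are an estimate of the error in that limit by open loop quantities, from above and from below, and its use to bound the gain. The former rests on comparing a spectral factor with the arithmetic and harmonic means of its boundary values, an idea from prediction theory. The summability bootstrap in Section~\ref{s:composite} follows \cite{LT,ABL}.

\medskip
{\bf Plan of the paper. }
Section~\ref{s:main} states the results. Section~\ref{s:factor} constructs and estimates the spectral factor. Theorem~\ref{t:criterion} and Corollary~\ref{c:iiic} are proved in Section~\ref{s:are}, and Theorem~\ref{t:composite} in Section~\ref{s:composite}. Section~\ref{s:examples} contains the sharpness examples and an application to a thermoelastic plate.

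\section{The control problem. Main results}\label{s:main}

Let $Y$, $U$, $Z$ be separable complex Hilbert spaces. Let $A$ generate a $C_0$-semigroup on $Y$ and let $B\in\cL(U,[\cD(A^*)]')$. In $[\cD(A^*)]'$ we consider
\begin{equation}\label{e:state}
y'=Ay+Bu,\qquad y(0)=x\in Y .
\end{equation}
Fix $\sigma\ge0$ such that $e^{-\sigma t}e^{At}$ is exponentially stable; for a stable system one may take $\sigma=0$. Put $A_\sigma=\sigma-A$ and
\[
E_s=(s-A)^{-1}B\in\cL(U,Y),\qquad V=\{(x,u)\in Y\times U:\ Ax+Bu\in Y\}.
\]
The space $V$ has the norm $(\|x\|^2+\|u\|^2+\|Ax+Bu\|^2)^{1/2}$. The first components of its elements form the space $X=\cD(A)+E_\sigma U$.

\begin{assumption}\label{a:basic}
The observation $R:X\to Z$ is linear, and:
\begin{itemize}
\item[(a)] $E_s$ is bounded on the half-plane $\re s\ge\sigma$;
\item[(b)] $(x,u)\mapsto Rx$ is bounded on $V$, $\int_0^1\|Re^{At}x\|^2dt\le C\|x\|^2$ for $x\in\cD(A)$, and the transfer function $H(s)=RE_s$ is bounded on $\re s\ge\sigma$;
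\item[(c)] $\|H(\lambda)\|\to0$ as $\lambda\to+\infty$ along the real axis.
\end{itemize}
\end{assumption}

For bounded $R$, (b) follows from (a). Condition (c) excludes a feedthrough term. Denote Laplace transforms by a tilde. For $u\in L^2(0,\infty;U)$ the state satisfies the first of the relations
\[
\tilde y(s)=(s-A)^{-1}x+E_s\tilde u(s),\qquad \tilde z(s)=R\tilde y(s),\qquad \re s>\sigma,
\]
and the second defines the output $z$. By the Paley--Wiener theorem, $e^{-\sigma t}y$ and $e^{-\sigma t}z$ are square integrable with values in $Y$ and $Z$. If $R$ is bounded, then $z=Ry$. The state need not be continuous in $Y$.

\begin{problem}\label{p:lq}
Given $x\in Y$, minimize $J(u)=\int_0^\infty(\|z(t)\|^2+\|u(t)\|^2)\,dt$ over $u\in L^2(0,\infty;U)$.
\end{problem}

The {\em finite cost condition} requires that for each $x\in Y$ some control has $J(u)<\infty$. Then there is a unique optimal triple $(\hat u,\hat y,\hat z)$, and the minimum is $(Px,x)$ with $P=P^*\ge0$ bounded (see Section~\ref{ss:lure}). The pair $(A,R)$ is {\em detectable} if, for some $W\in\cL(Z,Y)$, the operator $A+WR$ with domain $\cD(A)$ generates an exponentially stable semigroup. This holds if $e^{At}$ is exponentially stable, and also if $R=I$.

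Let $B_\lambda=\lambda E_\lambda$ be the Yosida approximation of $B$. The {\em gain operator} is
\[
B^*Px=\lim_{\lambda\to+\infty}B_\lambda^*Px,
\]
defined whenever the limit exists in $U$. It has its usual value if $Px\in\cD(A^*)$. On $V$ we consider the form
\[
Q(x,u)=2\re(Px,Ax+Bu)+\|Rx\|^2+\|u\|^2 .
\]
We say that the {\em classical Riccati identity} holds if
\begin{equation}\label{e:RI}
Q(x,u)=\lim_{\lambda\to+\infty}\|u+B_\lambda^*Px\|^2\quad\text{uniformly on bounded subsets of }V .
\end{equation}
Taking $u=0$ and polarizing, one gets the ARE in the form
\begin{equation}\label{e:AREl}
(Px,Ax')+(Ax,Px')+(Rx,Rx')=\lim_{\lambda\to+\infty}(B_\lambda^*Px,B_\lambda^*Px'),\quad x,x'\in\cD(A).
\end{equation}

\subsection{Statement of the results}

Let $\pi_\lambda(\tau)=\lambda/[\pi(\lambda^2+\tau^2)]$ be the Poisson kernel. For $\lambda>0$ set
\[
\mu_R(\lambda)=\sup_{\|v\|\le1}\int_{\mathbb R}\pi_\lambda(\tau)\,\|RE_{\sigma+i\tau}v\|^2\,d\tau ,
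\]
and let $\mu_I$ be the same quantity for $R=I$. Since $H$ is bounded, $\mu_R(\lambda)\to0$ as $\lambda\to\infty$ means that $N^{-1}\int_{-N}^N\|H(\sigma+i\tau)v\|^2d\tau\to0$ as $N\to\infty$, uniformly for $\|v\|\le1$.

\begin{theorem}\label{t:criterion}
Let Assumption~\ref{a:basic} and the finite cost condition hold.
\begin{enumerate}
\item[R1.] If $(A,R)$ is detectable, the identity \eqref{e:RI} holds if and only if
\begin{equation}\label{e:mean}
\lim_{\lambda\to+\infty}\mu_R(\lambda)=0 .
\end{equation}
Without detectability, \eqref{e:mean} is still necessary, and it is sufficient if also $\mu_I(\lambda)\to0$.

\item[R2.] Suppose that $\dim U<\infty$, and that no proper subspace of $U$ contains the values of all optimal controls. Then \eqref{e:AREl} is equivalent to \eqref{e:RI}.

\item[R3.] Suppose that
\begin{equation}\label{e:dini}
\int_1^\infty\big(\mu_R(\lambda)+\sigma\mu_I(\lambda)\big)\frac{d\lambda}{\lambda}<\infty .
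\end{equation}
Then $B^*Px$ exists for all $x\in X$, the limit is uniform on bounded subsets of $V$, and $Q(x,u)=\|u+B^*Px\|^2$ on $V$. In particular $B^*P\in\cL(\cD(A),U)$, and for $x,x'\in\cD(A)$
\begin{equation}\label{e:ARE}
(Px,Ax')+(Ax,Px')-(B^*Px,B^*Px')+(Rx,Rx')=0 .
\end{equation}

\item[R4.] For every initial state and a.e.\ $t>0$, $B^*P\hat y(t)$ exists and equals $-\hat u(t)$.
\end{enumerate}
\end{theorem}

For a single input, the proviso in R2 only says that the zero control is not always optimal.

\begin{corollary}\label{c:iiic}
Suppose that for some $T>0$ and $\epsilon\in(0,1)$
\begin{equation}\label{e:iiic}
\int_0^T\|B^*e^{A^*t}(A_\sigma^*)^\epsilon x\|\,dt\le C\|x\|,\qquad x\in\cD(A^{*2}).
\end{equation}
Let $R\in\cL(\cD(A_\sigma^\rho),Z)$ with $0\le\rho<\epsilon$, and let $\int_0^1\|Re^{At}x\|^2dt\le C\|x\|^2$ on $\cD(A)$. Then Assumption~\ref{a:basic} and \eqref{e:dini} hold. Hence the finite cost condition implies the conclusions of R3 and R4.
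\end{corollary}

For composite systems we keep only a local version of (i), and (ii) for one exponent. The restriction $\gamma\ge1/p$ below is a normalization, since $\gamma$ can always be increased.

\begin{assumption}\label{a:dec}
There are $T>0$, $p\in(2,\infty)$ and $\gamma\in[1/p,1)$ such that $B^*e^{A^*t}x=F(t)x+G(t)x$ for $0<t<T$ and $x\in\cD(A^*)$, with
\[
\|F(t)\|_{\cL(Y,U)}\le Ct^{-\gamma},\qquad \|G(\cdot)x\|_{L^p(0,T;U)}\le C\|x\| .
\]
\end{assumption}

\begin{theorem}\label{t:composite}
Let Assumption~\ref{a:dec} hold, let $R\in\cL(Y,Z)$, and assume the finite cost condition. Then Assumption~\ref{a:basic} and \eqref{e:dini} hold, and hence so do the conclusions of R3 and R4. If moreover $\kappa:=1-\gamma-1/p>0$, the following statements are true.
\begin{enumerate}
\item[C1.] $\hat u\in L^p_{\rm loc}([0,\infty);U)$, the formula $\Phi(t)x=\hat y(t)$ defines a $C_0$-semigroup on $Y$, and
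\[
Px=\int_0^\infty e^{-2\sigma t}e^{A^*t}(R^*R+2\sigma P)\Phi(t)x\,dt .
\]
If $(A,R)$ is detectable, $\Phi$ is exponentially stable and $\hat u\in L^r(0,\infty;U)$ for $1\le r\le p$.

\item[C2.] The generator $A_P$ of $\Phi$ satisfies $\cD(A_P)\subset X$ and $A_Px=Ax-BB^*Px$. Moreover $P\in\cL(\cD(A_P),\cD(A^*))\cap\cL(\cD(A),\cD(A_P^*))$, and for $x,x'\in\cD(A_P)$
\[
(A^*Px,x')+(x,A^*Px')-(B^*Px,B^*Px')+(Rx,Rx')=0 .
\]

\item[C3.] $B^*P\in\cL(\cD(A_\sigma^\theta),U)$ for every $\theta>1/p$.

\item[C4.] Let $1/p<\theta<\kappa$. Then $X\subset\cD(A_\sigma^\theta)$, and $\Phi$ restricts to a $C_0$-semigroup on $\cD(A_\sigma^\theta)$ with the same growth bound. For $x$ in this space, $\hat u=-B^*P\Phi(\cdot)x$ is continuous.

\item[C5.] Let $1/p<\theta<\kappa$ and $1\le r<1/\gamma$, and let $\delta\in\mathbb R$ be such that $e^{\delta t}\Phi(t)$ is exponentially stable. Then $e^{\delta\cdot}\Phi(\cdot)B_\lambda$ converges strongly, as $\lambda\to+\infty$, to an operator
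\[
e^{\delta\cdot}\Phi(\cdot)B\in\cL\big(U,L^r(0,\infty;[\cD((A_\sigma^*)^\theta)]')\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:compare}
Suppose that $e^{At}$ is exponentially stable and that (i), (ii) hold. Then we may take $\sigma=0$ and $p$ arbitrarily large. Without any part of (iii), we obtain the statements S1--S9 of \cite[Theorem~1.5]{ABL} for every $\epsilon\in(0,1-\gamma)$. Indeed S1--S3 are in C1, S4 is C3, S5 follows from C2 and C4, and S6 is C5 (take $R=0$ for $e^{At}B$). Further, S7 is R3 with C2, S8 is C4, and S9 is R4. Only S8 becomes stronger when $\epsilon$ increases. If (iii)(c) holds with a larger $\epsilon$, then S8 for that $\epsilon$ follows from the exponential decay of $\hat u$ and the open loop estimates in \cite[Section~2]{ABL}. Our gain agrees with the one defined there, since both send $x\in\cD((-A)^\epsilon)$ to $-\hat u(0)$.
\end{remark}

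\begin{remark}
By Proposition~\ref{p:sharp}, the ARE can fail for $p=2$, C3 can fail for $\theta=1/p$, and C1 can fail for $\kappa<0$. We do not decide the case $\kappa=0$, and we do not discuss uniqueness for the ARE. When $\dim U=\infty$, necessity of \eqref{e:mean} is claimed for \eqref{e:RI} only, not for \eqref{e:AREl}.
\end{remark}

\subsection{Notation}
Inner products are linear in the first argument. The letters $\lambda,\nu$ denote real numbers, $p'$ is the conjugate exponent of $p$, and $C,c$ are positive constants. We write $L^r$ for $L^r(0,\infty;\cdot)$. If $A$ generates an exponentially stable semigroup, $0<\theta<1$ and $c_\theta=\pi^{-1}\sin\pi\theta$, we use the standard formulas \cite[Section~2.6]{P}
\begin{align}
(-A)^{-\theta}&=c_\theta\int_0^\infty\nu^{-\theta}(\nu-A)^{-1}d\nu,\label{e:neg}\\
(-A)^{\theta}x&=c_\theta\int_0^\infty\nu^{\theta-1}\big(x-\nu(\nu-A)^{-1}x\big)d\nu,\qquad x\in\cD(A).\label{e:pos}
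\end{align}
We also use Datko's theorem \cite[Section~4.4]{P}: a $C_0$-semigroup whose orbits all lie in $L^2$ is exponentially stable.

\section{The optimal cost operator, the spectral factor}\label{s:factor}

In this section and in Sections~\ref{ss:nec}--\ref{ss:gain}, Assumption~\ref{a:basic} and the finite cost condition are in force.

\subsection{The Lur'e equation}\label{ss:lure}

Let $\cV(x)$ be the set of pairs $f=(u,z)\in L^2(0,\infty;U\times Z)$ such that $z$ is the output for the data $x,u$. It is not empty, and $\{(x,f):f\in\cV(x)\}$ is a closed linear space. So $\cV(x)$ has a unique element $f_x=(\hat u,\hat z)$ of least norm, characterized by $f_x\perp\cV(0)$. The map $x\mapsto f_x$ is linear with closed graph, hence bounded. It defines $P$ by
\begin{equation}\label{e:P}
(Px,x')=(f_x,f_{x'})=(f_x,f)\qquad\text{for all } f\in\cV(x').
\end{equation}
Let $\tilde u_x,\tilde y_x,\tilde z_x$ be the Laplace transforms of the optimal triple.

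Put $\iota_sv=(E_sv,v)$. Since $AE_sv+Bv=sE_sv$, the map $s\mapsto\iota_s\in\cL(U,V)$ is holomorphic near the half-plane $\re s\ge\sigma$. The next lemma is essentially contained in \cite{OS}. We include a proof, which like theirs uses the Cayley transform.

\begin{lemma}\label{l:lure}
There is a surjective $K\in\cL(V,U)$ with $Q(\xi)=\|K\xi\|^2$ on $V$. For every $\lambda>\sigma$ the operator $K\iota_\lambda$ is surjective, and
\begin{equation}\label{e:kernel}
K(\tilde y_x(\lambda),\tilde u_x(\lambda))=0,\qquad x\in Y .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda>\sigma$. The formula
\[
\tilde f(s)=\frac{2\lambda}{s+\lambda}\tilde f(\lambda)+\frac{s-\lambda}{s+\lambda}\tilde f_1(s)
\]
is an orthogonal decomposition in the Hardy space of the right half-plane. It gives a bijection $f\mapsto(\tilde f(\lambda),f_1)$ of $L^2$ onto $(U\times Z)\times L^2$, with $\|f\|^2=2\lambda\|\tilde f(\lambda)\|^2+\|f_1\|^2$. Write $f=(u,z)$, $f_1=(u_1,z_1)$, $v=\tilde u(\lambda)$ and $w=(\lambda-A)^{-1}x+E_\lambda v$. Applying $(s+\lambda)(s-A)$ to both sides, one checks that
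\[
(s-A)^{-1}(x+B\tilde u(s))=\frac{2\lambda}{s+\lambda}w+\frac{s-\lambda}{s+\lambda}(s-A)^{-1}\big(x-2\lambda w+B\tilde u_1(s)\big).
\]
Hence $f\in\cV(x)$ if and only if $\tilde z(\lambda)=Rw$ and $f_1\in\cV(x-2\lambda w)$. We minimize first over $f_1$ and use $Aw+Bv=\lambda w-x$:
\begin{align*}
(Px,x)&=\min_{v\in U}\big\{2\lambda(\|v\|^2+\|Rw\|^2)+(P(x-2\lambda w),x-2\lambda w)\big\}\\
&=(Px,x)+2\lambda\min_{v\in U}Q(w,v).
\end{align*}
So the last minimum is zero, and it is attained at $(\tilde y_x(\lambda),\tilde u_x(\lambda))$. Given $\xi=(w_0,v_0)\in V$, choose $x=\lambda w_0-Aw_0-Bv_0$. Then $(w,v)$ runs through $\xi+\iota_\lambda U$, so that
\begin{equation}\label{e:min}
\min_{v\in U}Q(\xi+\iota_\lambda v)=0,\qquad \xi\in V .
\end{equation}
In particular $Q\ge0$, and its zero set $V_0$ is a subspace which is $Q$-orthogonal to $V$. Also $Q(\iota_\lambda v)=(S_\lambda v,v)$, where $S_\lambda=I+2\lambda E_\lambda^*PE_\lambda+H(\lambda)^*H(\lambda)\ge I$. Therefore $V$ is the direct sum of $V_0$ and $\iota_\lambda U$.

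Fix one $\lambda_0>\sigma$ and put $K(\xi_0+\iota_{\lambda_0}v)=S_{\lambda_0}^{1/2}v$ for $\xi_0\in V_0$. Then $Q=\|K\cdot\|^2$, and $K$ is bounded and onto. By \eqref{e:min}, every $K\iota_\lambda$ has the same range as $K$.
\end{proof}

Define the {\em spectral factor} $\Xi_s=K\iota_s\in\cL(U)$. Polarization of $Q=\|K\cdot\|^2$ gives
\begin{align}
\Xi_s^*\Xi_{s'}&=I+(\bar s+s')E_s^*PE_{s'}+H(s)^*H(s'),\label{e:gram}\\
\Xi_\lambda^*K(x,u)&=u+B_\lambda^*Px+E_\lambda^*P(Ax+Bu)+H(\lambda)^*Rx .\label{e:key}
\end{align}

\subsection{A two-sided estimate}

Set $S_s=\Xi_s^*\Xi_s$ and $d(\lambda)=\|S_\lambda-I\|$.

\begin{proposition}\label{p:two}
On $\re s\ge\sigma$ the operators $\Xi_s$ are uniformly bounded and invertible, with $\|\Xi_s^{-1}\|\le1$. Moreover
\begin{equation}\label{e:two}
c\,\mu_R(\lambda)\le d(\sigma+\lambda)\le\mu_R(\lambda)+2\sigma\|P\|\,\mu_I(\lambda),\qquad\lambda>0 .
\end{equation}
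\end{proposition}

\begin{proof}
By \eqref{e:gram}, $S_s\ge I$ on the half-plane. So $\|\Xi_s^{-1}\|\le1$ wherever the inverse exists, and the set of such $s$ is both open and closed. It contains $(\sigma,\infty)$ by Lemma~\ref{l:lure}, hence it is the whole half-plane. Again by \eqref{e:gram}, $\|\Xi_s\|^2\le C(1+\re s)$. Thus $\Xi$ is bounded on the line $\re s=\sigma$, and on the half-plane by the Phragm\'en--Lindel\"of principle.

The functions $\Xi_sv$ and $(\Xi_s^*)^{-1}v$ are bounded and harmonic, so they are the Poisson integrals of their values on that line. Their squared norms are $(S_sv,v)$ and $(S_s^{-1}v,v)$. The Cauchy--Schwarz inequality gives
\[
S_{\sigma+\lambda}\le\int_{\mathbb R}\pi_\lambda(\tau)S_{\sigma+i\tau}\,d\tau,\qquad
S_{\sigma+\lambda}^{-1}\le\int_{\mathbb R}\pi_\lambda(\tau)S_{\sigma+i\tau}^{-1}\,d\tau .
\]
The first inequality and \eqref{e:gram} prove the upper bound. Let $M=\sup_s\|S_s\|$. If $I\le S\le MI$, then $S-I\ge I-S^{-1}\ge M^{-1}(S-I)$. So the second inequality yields
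\begin{align*}
S_{\sigma+\lambda}-I&\ge\int_{\mathbb R}\pi_\lambda(\tau)\big(I-S_{\sigma+i\tau}^{-1}\big)d\tau\\
&\ge\frac1M\int_{\mathbb R}\pi_\lambda(\tau)H(\sigma+i\tau)^*H(\sigma+i\tau)\,d\tau ,
\end{align*}
which is the lower bound.
\end{proof}

We note two consequences. Since $\Xi$ is bounded, \eqref{e:gram} gives $\|P^{1/2}E_\lambda\|\le C\lambda^{-1/2}$. With Assumption~\ref{a:basic}(c), formula \eqref{e:key} becomes
\begin{equation}\label{e:asym}
u+B_\lambda^*Px=\Xi_\lambda^*K(x,u)+o(1),\qquad\lambda\to+\infty,
\end{equation}
uniformly on bounded subsets of $V$. Secondly, \eqref{e:kernel} can be solved for the control:
\begin{equation}\label{e:control}
\tilde u_x(\lambda)=-\Xi_\lambda^{-1}K\big((\lambda-A)^{-1}x,0\big),\qquad\lambda>\sigma .
\end{equation}

\section{Validity of the Algebraic Riccati Equation}\label{s:are}

\subsection{The necessary and sufficient condition}\label{ss:nec}

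\begin{lemma}\label{l:d}
The identity \eqref{e:RI} holds if and only if $d(\lambda)\to0$.
\end{lemma}

\begin{proof}
By \eqref{e:asym}, uniformly for $\xi=(x,u)$ in bounded subsets of $V$,
\begin{equation}\label{e:defect}
\|u+B_\lambda^*Px\|^2-Q(\xi)=\big((\Xi_\lambda\Xi_\lambda^*-I)K\xi,K\xi\big)+o(1).
\end{equation}
Since $\|\Xi_\lambda^{-1}\|\le1$, the operator $\Xi_\lambda\Xi_\lambda^*-I$ is nonnegative, and its norm is $\|\Xi_\lambda\|^2-1=d(\lambda)$. Finally, $K$ is bounded and onto, so the image of the unit ball of $V$ is bounded and contains a ball about the origin.
\end{proof}

\begin{proposition}[Statement R1 of Theorem~\ref{t:criterion}]
The identity \eqref{e:RI} implies \eqref{e:mean}. The converse holds if $\mu_I(\lambda)\to0$ or if $(A,R)$ is detectable.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:d} and \eqref{e:two}, only the converse in the detectable case needs proof. Let $y(t)=e^{At}x$, and let $z$ be the output for $u=0$. We have
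\begin{align}
(Px,x)&\le\int_0^t\|z\|^2+\|P\|\,\|y(t)\|^2,\label{e:diss}\\
\int_1^{1+T}\|y\|^2&\le C\Big(\|y(1)\|^2+\int_1^{1+T}\|z\|^2\Big),\label{e:det}
\end{align}
with $C$ independent of $T$. For $x\in\cD(A)$, the first inequality follows by integrating $Q(y,0)\ge0$. The second follows from $y'=(A+WR)y-Wz$ and Young's inequality. Both extend to $x\in Y$ by density.

Take $x=\sqrt{2\lambda}\,E_{\sigma+\lambda}v$ with $\|v\|\le1$. By the resolvent identity,
\[
\tilde z(s)=\sqrt{2\lambda}\;\frac{H(\sigma+\lambda)v-H(s)v}{s-\sigma-\lambda}.
\]
Since $H(\sigma+\lambda)v$ is the $\pi_\lambda$-mean of $H(\sigma+i\tau)v$, Plancherel's theorem gives
\[
\int_0^\infty e^{-2\sigma t}\|z\|^2dt=\int_{\mathbb R}\pi_\lambda(\tau)\|H(\sigma+i\tau)v-H(\sigma+\lambda)v\|^2d\tau\le\mu_R(\lambda).
\]
In the same way $\int_0^\infty e^{-2\sigma t}\|y\|^2dt\le\mu_I(\lambda)\le C$. Hence $\|y(1)\|^2\le C\int_0^1\|y\|^2\le C$, uniformly in $\lambda$ and $v$. Average \eqref{e:diss} over $t\in(1,1+T)$, with $T\ge1$, and use \eqref{e:det}:
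\[
2\lambda\|P^{1/2}E_{\sigma+\lambda}\|^2\le Ce^{2\sigma(1+T)}\mu_R(\lambda)+C/T .
\]
Let $\lambda\to\infty$ and then $T\to\infty$. We obtain $\lambda\|P^{1/2}E_\lambda\|^2\to0$. By \eqref{e:gram} and Assumption~\ref{a:basic}(c), $d(\lambda)\to0$.
\end{proof}

\begin{proposition}[Statement R2 of Theorem~\ref{t:criterion}]
Under the hypotheses of R2, \eqref{e:AREl} implies \eqref{e:RI}.
\end{proposition}

\begin{proof}
Let $w\in U$ be orthogonal to $K(\cD(A)\times\{0\})$. The operator $\iota_\lambda-\iota_\nu$ takes values in $\cD(A)\times\{0\}$, so $v=\Xi_\lambda^*w$ does not depend on $\lambda$. By \eqref{e:control}, $(\tilde u_x(\lambda),v)=0$ for all $x\in Y$ and $\lambda>\sigma$. Thus all optimal controls take values orthogonal to $v$, which forces $v=0$ and $w=0$. Therefore $K(\cD(A)\times\{0\})=U$.

Now \eqref{e:AREl} and \eqref{e:defect} show that $((\Xi_\lambda\Xi_\lambda^*-I)w,w)\to0$ for every $w\in U$. In finite dimension this means $d(\lambda)\to0$, and Lemma~\ref{l:d} applies.
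\end{proof}

\subsection{The gain operator and the feedback law}\label{ss:gain}

\begin{proposition}[Statement R3 of Theorem~\ref{t:criterion}]\label{p:dini}
Under \eqref{e:dini}, $\Xi_\lambda$ converges in norm to a unitary operator $\Xi_\infty$, and $u+B^*Px=\Xi_\infty^*K(x,u)$ on $V$.
\end{proposition}

\begin{proof}
Put $\mu=\mu_R+\sigma\mu_I$. If $1/2\le\nu/\lambda\le2$, then $\pi_\nu\le2\pi_\lambda$, so $\mu(\nu)\le2\mu(\lambda)$. Hence \eqref{e:dini} gives $\sum_{k\ge0}\mu(2^k)<\infty$.

Let $\lambda\ge2\sigma+1$ and $\lambda\le\nu\le2\lambda$. Then $d(\lambda)+d(\nu)\le C\mu(\lambda)$ by \eqref{e:two}. By \eqref{e:gram}, both $2\nu\|P^{1/2}E_\nu\|^2$ and $\|H(\nu)\|^2$ are at most $d(\nu)$, and likewise for $\lambda$. A second use of \eqref{e:gram} gives $\|\Xi_\lambda^*\Xi_\nu-I\|\le C\mu(\lambda)$. Consequently
\[
\|\Xi_\nu-\Xi_\lambda\|\le\|\Xi_\lambda^*\Xi_\nu-\Xi_\lambda^*\Xi_\lambda\|\le C\mu(\lambda).
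\]
Summing over dyadic intervals, we see that $\Xi_\lambda$ has a limit in norm. The limit is an isometry because $d(\lambda)\to0$, and it is invertible because $\|\Xi_\lambda^{-1}\|\le1$. The formula for the gain, with uniform convergence, follows from \eqref{e:asym}. Taking norms gives $Q(x,u)=\|u+B^*Px\|^2$.
\end{proof}

\begin{proposition}[Statement R4 of Theorem~\ref{t:criterion}]
For a.e.\ $t>0$, $B_\lambda^*P\hat y(t)\to-\hat u(t)$ as $\lambda\to+\infty$.
\end{proposition}

\begin{proof}
Apply \eqref{e:key} to $(\tilde y_x(s),\tilde u_x(s))$ with real $s>\sigma$. The left side vanishes by \eqref{e:kernel}, and $A\tilde y_x+B\tilde u_x=s\tilde y_x-x$. Hence
\[
(s+\lambda)E_\lambda^*P\tilde y_x(s)=E_\lambda^*Px-\tilde u_x(s)-H(\lambda)^*\tilde z_x(s).
\]
By uniqueness of Laplace transforms, for a.e.\ $t$,
\[
B_\lambda^*P\hat y(t)=e^{-\lambda t}B_\lambda^*Px-\int_0^t\lambda e^{-\lambda(t-\tau)}\big(\hat u(\tau)+H(\lambda)^*\hat z(\tau)\big)d\tau .
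\]
Both sides are continuous in $\lambda$, so the exceptional set can be chosen independent of $\lambda$. Since $\|B_\lambda\|\le C\lambda$ and $\|H(\lambda)\|\to0$, the right side tends to $-\hat u(t)$ at every Lebesgue point $t>0$ of $(\hat u,\hat z)$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:iiic}}

Apply \eqref{e:iiic} to $e^{A^*kT}x$, $k\ge0$, and sum with the weights $e^{-\sigma kT}$. This gives
\[
\int_0^\infty e^{-\sigma t}\|B^*e^{A^*t}(A_\sigma^*)^\epsilon x\|\,dt\le C\|x\| .
\]
By Laplace transformation and duality, $\|A_\sigma^\epsilon E_s\|\le C$ for $\re s\ge\sigma$. In particular $(x,u)\mapsto x=(x-E_\sigma u)+E_\sigma u$ is bounded from $V$ to $\cD(A_\sigma^\epsilon)$.

The identity $(s-\sigma)A_\sigma^{-1}E_s=E_\sigma-E_s$ gives $\|A_\sigma^{\epsilon-1}E_s\|\le C/|s-\sigma|$. The moment inequality for fractional powers then yields
\[
\|E_s\|+\|H(s)\|\le C\|A_\sigma^\rho E_s\|\le C(1+|s|)^{\rho-\epsilon}.
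\]
So Assumption~\ref{a:basic} holds, and $\mu_R(\lambda)+\mu_I(\lambda)=O(\lambda^{-\alpha})$ whenever $0<\alpha<\min\{1,2(\epsilon-\rho)\}$. This implies \eqref{e:dini}. \qed

\section{Composite systems: the optimal state semigroup, the regularity of the gain}\label{s:composite}

We now assume the hypotheses of Theorem~\ref{t:composite}.

\subsection{The input-to-state map}

Let $Lu(t)=\int_0^te^{(A-\sigma)(t-\tau)}Bu(\tau)\,d\tau$.

\begin{lemma}\label{l:L}
The map $L:L^r\to L^q$ is bounded if $p'\le r\le q\le\infty$ and $1/r-1/q<1-\gamma$. For some $\eta>0$ and all $\nu\ge0$, $t>0$,
\begin{equation}\label{e:E}
\|E_{\sigma+\nu}\|\le C(1+\nu)^{\gamma-1},\qquad
\|e^{(A-\sigma)t}E_{\sigma+\nu}\|\le C(1+\nu)^{-1/p'}t^{-\gamma}e^{-\eta t}.
\end{equation}
Assumption~\ref{a:basic} and condition \eqref{e:dini} hold.
\end{lemma}

\begin{proof}
The pair $(A-\sigma,B)$ also satisfies Assumption~\ref{a:dec}, so in the estimates we may suppose $\sigma=0$. We have $\|B^*e^{A^*\cdot}x\|_{L^p(T/2,T;U)}\le C\|x\|$. Apply this to $e^{A^*kT/2}x$, $k\ge1$, and set $F(t)=0$, $G(t)=B^*e^{A^*t}$ for $t\ge T$. For small $\eta>0$ we obtain
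\begin{equation}\label{e:global}
\|F(t)\|\le Ct^{-\gamma}e^{-2\eta t},\qquad\|e^{2\eta\cdot}G(\cdot)x\|_{L^p}\le C\|x\| .
\end{equation}
Pair $Lu(t)$ with $x\in\cD(A^*)$ and use H\"older's inequality for the term containing $G$:
\[
\|Lu(t)\|\le C\int_0^t\tau^{-\gamma}e^{-2\eta\tau}\|u(t-\tau)\|\,d\tau
+C\Big(\int_0^te^{-2\eta p'\tau}\|u(t-\tau)\|^{p'}d\tau\Big)^{1/p'} .
\]
Young's inequality proves the first assertion. Next, for $t\ge0$ and $\re s\ge0$,
\[
(e^{At}E_sv,x)=\int_0^\infty e^{-s\tau}\big(v,F(t+\tau)x+G(t+\tau)x\big)d\tau .
\]
With $t=0$, \eqref{e:global} shows that $E_s$ is bounded. Let $s=\nu$ and $\|v\|=\|x\|=1$. The term containing $G$ is at most $C(1+\nu)^{-1/p'}e^{-2\eta t}$. The term containing $F$ is at most $C(1+\nu)^{\gamma-1}$ if $t=0$, and at most $C(1+\nu)^{-1}t^{-\gamma}e^{-2\eta t}$ if $t>0$. Since $\gamma\ge1/p$, this proves \eqref{e:E}, and Assumption~\ref{a:basic} follows.

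Finally, choose $r\in[p',2)$ with $1/r-1/2<1-\gamma$, which is possible because $p>2$. By Plancherel's theorem,
\[
\mu_I(\lambda)=\sup_{\|v\|\le1}2\lambda\|L(e^{-\lambda\cdot}v)\|_{L^2}^2\le C\lambda^{1-2/r}.
\]
As $\mu_R\le\|R\|^2\mu_I$, condition \eqref{e:dini} holds.
\end{proof}

This proves the first assertion of Theorem~\ref{t:composite}. From now on $\kappa>0$.

\subsection{Reduction to stable dynamics}

Since every bounded observation is allowed, we can use $P$ itself as part of the observation and discount the cost.

\begin{lemma}\label{l:shift}
Let $R_\sigma=(R^*R+2\sigma P)^{1/2}$. The problem with data $(A-\sigma,B,R_\sigma)$ has optimal cost operator $P$ and optimal pair $e^{-\sigma t}(\hat u,\hat y)$.
\end{lemma}

\begin{proof}
Let $e^{-\sigma\cdot}u\in L^2$ and let $y$ solve \eqref{e:state}. Then $y(t)\in Y$ for a.e.\ $t$. At such a time we may switch to the optimal control for $y(t)$, so
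\begin{equation}\label{e:bellman}
(Px,x)\le\int_0^t\big(\|Ry\|^2+\|u\|^2\big)d\tau+(Py(t),y(t)).
\end{equation}
For $u=\hat u$ equality holds, because the cost after time $t$ is at least $(Py(t),y(t))$. If $\sigma>0$, multiply by $2\sigma e^{-2\sigma t}$ and integrate:
\[
(Px,x)\le\int_0^\infty e^{-2\sigma t}\big(\|R_\sigma y\|^2+\|u\|^2\big)dt ,
\]
with equality for $\hat u$. The right side is the new cost of the control $e^{-\sigma t}u$.
\end{proof}

The reduction does not change $V$ or $Q$. It does not change the gain either, since $B_\lambda$ is replaced by $\frac{\lambda}{\lambda+\sigma}B_{\lambda+\sigma}$. In the proofs below we therefore take $\sigma=0$ unless we say otherwise. By Proposition~\ref{p:dini} we may also replace $K$ with $\Xi_\infty^*K$, so that $K(x,u)=u+B^*Px$.

\subsection{The optimal state semigroup}

\begin{proposition}[Statement C1 of Theorem~\ref{t:composite}]\label{p:C1}
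Statement C1 holds. Moreover, if $\sigma=0$, then $\|\hat u\|_{L^p}\le C\|x\|$ and
\begin{equation}\label{e:transfer}
\|\Phi(\cdot)x\|_{L^r(0,1;Y)}\le C\big(\|e^{A\cdot}x\|_{L^{p'}}+\|e^{A\cdot}x\|_{L^r}\big),\qquad p'\le r\le p .
\end{equation}
\end{proposition}

\begin{proof}
The optimality condition is $\hat u=-L^*R^*R\hat y$. So $(I+\cT)\hat y=e^{A\cdot}x$, where $\cT=LL^*R^*R$. The operator $I+\cT$ is invertible on $L^2$, because $I+RLL^*R^*$ is. By Lemma~\ref{l:L} and duality, $L$, $L^*$ and $\cT$ map $L^r$ boundedly to $L^q$ whenever $p'\le r\le q\le p$ and $1/r-1/q<1-\gamma$. Hence some power $\cT^n$ maps $L^{p'}$ to $L^2$, and $L^2$ to $L^p$. The identity
\[
\hat y=\sum_{j=0}^{2n-1}(-\cT)^je^{A\cdot}x+\cT^n(I+\cT)^{-1}\cT^ne^{A\cdot}x
\]
gives \eqref{e:transfer} for $\hat y$, and also $\|\hat y\|_{L^p}\le C\|x\|$. Therefore $\|\hat u\|_{L^p}\le C\|x\|$.

Since $\kappa>0$, $L$ maps $L^p$ to $L^\infty$. It maps smooth compactly supported controls to continuous functions vanishing at $0$, so by density the same is true of $L\hat u$. Thus $\hat y$ is continuous, $\hat y(0)=x$, and $\sup_t\|\hat y(t)\|\le C\|x\|$. Equality in \eqref{e:bellman} shows that $\hat u(t+\cdot)$ is the optimal control for $\hat y(t)$. So $\Phi$ is a $C_0$-semigroup, and it is exponentially stable by Datko's theorem. The formula for $P$ is \eqref{e:P} with $f=(0,Re^{A\cdot}x')$. Lemma~\ref{l:shift} now gives the first sentence of C1 for general $\sigma$.

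Finally, consider the original problem, with $(A,R)$ detectable. The function $y_1=L\hat u$ is in $L^2$, and $y_2=\hat y-y_1$ is the mild solution of
\[
y_2'=Ay_2+\sigma y_1=(A+WR)y_2+(\sigma y_1+WRy_1-WR\hat y),\qquad y_2(0)=x .
\]
The last bracket is in $L^2$, so $\hat y\in L^2$. By Datko's theorem $\Phi$ is exponentially stable. Since $\|\hat u\|_{L^p(k,k+1;U)}\le C\|\Phi(k)x\|$, we get $\hat u\in L^r$ for $1\le r\le p$.
\end{proof}

\begin{proposition}[Statement C2 of Theorem~\ref{t:composite}]
The generator $A_P$ and the operator $P$ have the properties listed in C2.
\end{proposition}

\begin{proof}
Let $x\in\cD(A_P)$, $\lambda>0$ and $x_0=(\lambda-A_P)x$. Then $x=\tilde y_{x_0}(\lambda)$. With $u=\tilde u_{x_0}(\lambda)$ we have $Ax+Bu=\lambda x-x_0=A_Px$. By \eqref{e:kernel}, $K(x,u)=0$, that is, $u=-B^*Px$. Hence $(x,u)$ is $Q$-orthogonal to every $(x',u')\in V$:
\[
(PA_Px,x')+(Px,Ax'+Bu')+(Rx,Rx')-(B^*Px,u')=0 .
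\]
Take $u'=0$ and $x'\in\cD(A)$. By the definition of an adjoint,
\[
A^*Px=-PA_Px-R^*Rx,\qquad A_P^*Px'=-PAx'-R^*Rx' ,
\]
which proves the two mapping properties of $P$. Next take $x'\in\cD(A_P)$ and $u'=-B^*Px'$, and use the first of these formulas for both $x$ and $x'$. The result is the equation in C2.
\end{proof}

\subsection{The gain on fractional domains}

\begin{proposition}[Statement C3 of Theorem~\ref{t:composite}]
Let $\sigma=0$. For $x\in\cD(A)$,
\begin{equation}\label{e:mult}
\sup_{\lambda\ge1}\|B_\lambda^*Px\|\le C\|x\|^{1/p'}\big(\|x\|+\|Ax\|\big)^{1/p}.
\end{equation}
Consequently $B^*P$ exists and is bounded on $\cD((-A)^\theta)$ for $\theta>1/p$.
\end{proposition}

\begin{proof}
By C1, $(Px,E_\lambda v)=\int_0^\infty(R\Phi(t)x,Re^{At}E_\lambda v)\,dt$. So \eqref{e:E} gives $\|E_\lambda^*P\|\le C\lambda^{-1/p'}$. With \eqref{e:key} we obtain, for $\lambda\ge1$,
\[
\|B_\lambda^*Px\|\le C\lambda^{1/p}\|x\|,\qquad
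\|\Xi_\lambda^*K(x,0)-B_\lambda^*Px\|\le C\big(\lambda^{-1/p'}\|Ax\|+\|x\|\big).
\]
Let $x\ne0$ and $\nu=1+\|Ax\|/\|x\|$. For $\lambda\le\nu$, the first bound gives \eqref{e:mult}. At $\lambda=\nu$ the two bounds give
\[
\|K(x,0)\|\le\|\Xi_\nu^*K(x,0)\|\le C\nu^{1/p}\|x\| .
\]
For $\lambda\ge\nu$, \eqref{e:mult} now follows from the second bound, because $\Xi$ is bounded.

By \eqref{e:mult}, $\|B_\lambda^*P(\nu-A)^{-1}\|\le C(1+\nu)^{-1/p'}$ for all $\lambda\ge1$ and $\nu>0$. By \eqref{e:neg}, the operators $B_\lambda^*P(-A)^{-\theta}$ are uniformly bounded if $1/p<\theta<1$. Since $B_\lambda^*Px$ converges for $x$ in the dense subspace $\cD(A)$, it converges for all $x\in\cD((-A)^\theta)$.
\end{proof}

\subsection{The semigroup $\Phi$ on fractional spaces}

\begin{proposition}[Statements C4 and C5 of Theorem~\ref{t:composite}]
Let $1/p<\theta<\kappa$. Then C4 and C5 hold.
\end{proposition}

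\begin{proof}
1. We have
\begin{equation}\label{e:res}
(\nu-A_P)^{-1}x-(\nu-A)^{-1}x=E_\nu\tilde u_x(\nu),\qquad\nu>0 .
\end{equation}
By Proposition~\ref{p:C1} and H\"older's inequality, $\|\tilde u_x(\nu)\|\le C\nu^{-1/p'}\|x\|$. By \eqref{e:E}, the difference of the resolvents is $O(\nu^{-1-\kappa})$ at infinity. It is bounded near $0$. Hence
\[
\Delta=c_\theta\int_0^\infty\nu^\theta\big[(\nu-A)^{-1}-(\nu-A_P)^{-1}\big]d\nu
\]
is a bounded operator. For $x\in\cD(A_P)$ and $x'\in\cD(A^*)$, \eqref{e:pos} gives
\[
((-A_P)^\theta x,x')-(x,(-A^*)^\theta x')=(\Delta x,x').
\]
The domain of a generator is a core for its fractional powers, and $(-A^*)^\theta$ is the adjoint of $(-A)^\theta$. So $(-A_P)^\theta\subset(-A)^\theta+\Delta$. Exchanging the roles of $A$ and $A_P$ gives equality.

Thus $(-A_P)^\theta$ and $(-A)^\theta$ have the same domain, and so do their adjoints. It follows that $\|(-A_P)^\theta x\|$ and $\|(-A_P)^{-\theta}x\|$ are equivalent norms on $\cD((-A)^\theta)$ and on $Y_{-\theta}=[\cD((-A^*)^\theta)]'$ respectively. So $\Phi$ acts on both spaces as a $C_0$-semigroup, with the same growth bound as on $Y$.

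By \eqref{e:E}, the integral $c_\theta\int_0^\infty\nu^{\theta-1}E_\nu\,d\nu$ converges in $\cL(U,Y)$. By \eqref{e:neg} it equals $(-A)^{\theta-1}B$. Hence $E_0\in\cL(U,\cD((-A)^\theta))$ and $X\subset\cD((-A)^\theta)$. Together with C3 and R4, this proves C4.

\smallskip
2. The operators $E_\nu=-A(\nu-A)^{-1}E_0$, $\nu>0$, are uniformly bounded from $U$ to $\cD((-A)^\theta)$. Put $J_\lambda=\lambda(\lambda-A)^{-1}$. Since $(\nu-A)^{-1}B_\lambda=J_\lambda E_\nu$, formulas \eqref{e:res} and \eqref{e:control} give
\[
x_{\lambda,\nu}:=(\nu-A_P)^{-1}B_\lambda v=J_\lambda E_\nu v-E_\nu w_{\lambda,\nu},\qquad
w_{\lambda,\nu}=\Xi_\nu^{-1}B^*PJ_\lambda E_\nu v .
\]
By C3, $\|w_{\lambda,\nu}\|\le C\|v\|$, and $w_{\lambda,\nu}$ converges as $\lambda\to\infty$. So $x_{\lambda,\nu}$ converges in $Y$ for each $\nu$.

Let $p'\le r<1/\gamma$. This range is not empty because $\kappa>0$, and it lies in $[p',p]$. From \eqref{e:E} and \eqref{e:transfer},
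\[
\|\Phi(\cdot)x_{\lambda,\nu}\|_{L^r(0,1;Y)}\le C(1+\nu)^{-1/p'}\|v\| .
\]
Since $1/p<\theta<1$, dominated convergence applies to
\[
(-A_P)^{-\theta}\Phi(\cdot)B_\lambda v=c_\theta\int_0^\infty\nu^{-\theta}\Phi(\cdot)x_{\lambda,\nu}\,d\nu .
\]
Thus $\Phi(\cdot)B_\lambda v$ converges in $L^r(0,1;Y_{-\theta})$, with norm at most $C\|v\|$. By H\"older's inequality the same holds for $1\le r<p'$. By Lemma~\ref{l:shift} it holds for general $\sigma$.

Finally, let $\delta$ be as in C5. By Step~1 and $\Phi(t)=\Phi(t-\tau)\Phi(\tau)$, averaged over $\tau\in(0,1)$,
\[
\|e^{\delta t}\Phi(t)x\|_{Y_{-\theta}}\le Ce^{-ct}\|\Phi(\cdot)x\|_{L^1(0,1;Y_{-\theta})},\qquad t\ge1 .
\]
Applied to $B_\lambda v$ and to $(B_\lambda-B_{\lambda'})v$, this extends the bound and the convergence to $(0,\infty)$.
\end{proof}

The proof of Theorem~\ref{t:composite} is complete.

\section{Illustrations}\label{s:examples}

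\subsection{A diagonal model: sharpness of the conditions}

Let $Y=Z=\ell^2$ with basis $(e_k)_{k\ge1}$, and let $U=\mathbb C$, $R=I$, $\sigma=0$. Define
\[
Ae_k=(ik-1)e_k,\qquad Bu=u\sum_kb_ke_k,\qquad0<b_k\le1 .
\]
Then $\|E_s\|^2=\sum_kb_k^2|s+1-ik|^{-2}\le C/(1+\re s)$, so Assumption~\ref{a:basic} holds. The mechanism in (b) below, a spectral factor whose phase has no limit, goes back to \cite{WW}. That admissibility alone does not give the ARE is known from \cite{WZ}.

\begin{proposition}\label{p:sharp}
\begin{itemize}
\item[(a)] The equation \eqref{e:AREl} holds if and only if $n^{-1}\sum_{k\le n}b_k^2\to0$. It fails for $b_k\equiv1$, although the estimates of Assumption~\ref{a:dec} then hold with $F=0$ and $p=2$.
\item[(b)] The gain exists on $\cD(A)$ if and only if \eqref{e:dini} holds, that is, if and only if $\sum_kb_k^2/k<\infty$.
\item[(c)] Let $2<p<\infty$ and $b_k=k^{1/p-1/2}$. Then Assumption~\ref{a:dec} holds with $F=0$, and the gain is not bounded in the norm of $\cD((-A)^{1/p})$.
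\item[(d)] Let $2<p<\infty$ and $1-1/p<\gamma<1$. There is an exponentially stable system, satisfying Assumption~\ref{a:dec} and with bounded $R$, whose optimal states do not form a $C_0$-semigroup.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\pi_\lambda*\pi_1=\pi_{\lambda+1}$,
\begin{equation}\label{e:muex}
\mu_I(\lambda)=\sum_kb_k^2\,\frac{\lambda+1}{(\lambda+1)^2+k^2}.
\end{equation}
For $x=e_k$ we have $J(u)=\frac12+2\re(u,g)+\|u\|^2+\|Lu\|^2$, where $g=L^*(e^{A\cdot}e_k)$, that is, $g(t)=\frac12b_ke^{(ik-1)t}$. The choice $u=-g/(1+\|L\|^2)$ gives $(Pe_k,e_k)\le\frac12-cb_k^2$. So the zero control is not optimal, and
\begin{equation}\label{e:lower}
|K(e_k,0)|^2=Q(e_k,0)=1-2(Pe_k,e_k)\ge cb_k^2 .
\end{equation}

(a) By R1 and R2, \eqref{e:AREl} is equivalent to $\mu_I(\lambda)\to0$. By \eqref{e:muex} and $b_k\le1$, this is the stated condition. The assertion about $p=2$ is Parseval's identity applied to $B^*e^{A^*t}x=e^{-t}\sum_kb_kx_ke^{-ikt}$.

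(b) By \eqref{e:muex}, the integral in \eqref{e:dini} is comparable to $\sum_kb_k^2/k$. If the sum converges, R3 applies. Suppose it diverges. The function $\log|\Xi_s|$ is bounded and harmonic, with boundary values $\phi(\tau)=\frac12\log(1+\|E_{i\tau}\|^2)$. So a continuous branch of the argument satisfies
\[
\arg\Xi_\lambda-\arg\Xi_1=\frac1\pi\int_{\mathbb R}\Big(\frac{\tau}{\lambda^2+\tau^2}-\frac{\tau}{1+\tau^2}\Big)\phi(\tau)\,d\tau .
\]
For $\tau<0$ we have $\phi(\tau)\le C/(1+|\tau|)$, so that part of the integral stays bounded. On $[k,k+1]$ we have $\phi\ge cb_k^2$, so the part over $\tau>0$ tends to $-\infty$ by monotone convergence. As $|\Xi_\lambda|\ge1$, it follows that $\Xi_\lambda$ has no limit. By \eqref{e:asym} and \eqref{e:lower}, neither has $B_\lambda^*Pe_1$.

(c) The first assertion is the embedding $H^{1/2-1/p}\subset L^p$ on the circle. By R3, $|B^*Pe_k|=|K(e_k,0)|$. So \eqref{e:lower} gives $\sum_kk^{-2/p}|B^*Pe_k|^2\ge c\sum_k1/k=\infty$, which is the second.

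(d) To the system in (c) add an unobserved component in $\ell^2$, driven by the same control, with $A_2e_j=-2^je_j$ and $B_2u=u\sum_j2^{j\gamma}e_j$. Then $\|e^{A_2t}B_2\|\le Ct^{-\gamma}$, so Assumption~\ref{a:dec} holds. Also $\|(\lambda-A_2)^{-1}B_2\|\ge c\lambda^{\gamma-1}$ for $\lambda\ge2$.

The optimal control for the initial state $(x,0)$ is that of (c). By \eqref{e:control} and \eqref{e:lower}, the functional $x\mapsto\tilde u_x(\lambda)$ has norm at least
\[
c\lambda^{-1}\Big(\sum_{k\le\lambda}b_k^2\Big)^{1/2}\ge c\lambda^{1/p-1}.
\]
So the map from the initial state to the Laplace transform of the optimal state has norm at least $c\lambda^{\gamma+1/p-2}$. For a $C_0$-semigroup this norm would be $O(1/\lambda)$.
\end{proof}

For $b_k^2=1/\log(k+2)$, the identity \eqref{e:RI} holds while the gain does not exist on $\cD(A)$. This is why R1 is stated with the limit outside the quadratic term.

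\subsection{A thermoelastic plate with rough or unbounded observation}

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain and let $m>0$. Consider
\[
\begin{cases}
w_{tt}-m\Delta w_{tt}+\Delta^2w+\Delta\vartheta=0,\quad\vartheta_t-\Delta\vartheta-\Delta w_t=0&\text{in }\Omega\times(0,\infty),\\
w=\partial w/\partial n=0,\quad\vartheta=u&\text{on }\partial\Omega\times(0,\infty).
\end{cases}
\]
The state is $y=(w,w_t,\vartheta)\in Y=H_0^2(\Omega)\times H_0^1(\Omega)\times L^2(\Omega)$, and $U=L^2(\partial\Omega)$. It is verified in \cite[Section~5]{ABL} that the semigroup is exponentially stable, that (i) and (ii) hold with any $\gamma\in(3/4,1)$, and that (iii)(c) holds for some $\epsilon\in(0,1)$.

Theorem~\ref{t:composite} therefore applies to every $R\in\cL(Y,Z)$, and the gain is bounded on $\cD((-A)^\theta)$ for every $\theta>0$. This covers, for example, a sensor $Ry=(y,g)$ whose profile $g\in Y$ lies in no fractional domain of $A^*$. Such a sensor violates (iii)(b).

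Corollary~\ref{c:iiic} allows us to penalize derivatives of the temperature as well. Let $A_D$ be the positive Dirichlet Laplacian, let $0<\beta<\min\{\epsilon,1/2\}$, and put $Ry=(y,A_D^\beta\vartheta)$. For $u=0$ the energy identity gives $\int_0^\infty\|\nabla\vartheta\|^2dt\le C\|y(0)\|^2$, which is the integral bound required of $R$. For $y\in\cD(A)$ we have $\|A_D\vartheta\|\le C\|Ay\|$, and so $\|Ry\|\le C\|y\|^{1-\beta}\|Ay\|^\beta$. By \eqref{e:neg}, $R$ is bounded on $\cD((-A)^\rho)$ for $\beta<\rho<\epsilon$. Hence the ARE \eqref{e:ARE} and the feedback law $\hat u=-B^*P\hat y$ hold for the functional
\[
\int_0^\infty\Big(\|y(t)\|_Y^2+\|A_D^\beta\vartheta(t)\|^2_{L^2(\Omega)}+\|u(t)\|^2_{L^2(\partial\Omega)}\Big)dt ,
\]
whose observation operator is unbounded on $Y$.

\end{document}
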